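\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\perm}{perm}
\DeclareMathOperator{\tr}{tr}

\title{The Training Floor of Wasserstein Fair Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small the Wasserstein-1 demographic disparity of a logistic model of fixed scale can be made on its training set when all groups have the same feature distribution. For any log-concave distribution of $d$ features and a smallest group of size $n\gtrsim d\log d$, the minimum has order $(nd\log d)^{-1/2}$. Consequently, Wasserstein penalized logistic regression is consistent for penalty weights well below $\sqrt{nd\log d}$ and exactly constant for weights well above it. For two groups of equal size, the minimum has order $n^{-n/(n-d)}$ when $d$ lies between $n/\log n$ and any fixed fraction of $n$. Zero disparity between two such groups requires $n+1$ continuous features, but only $\Theta(\log^3 n)$ random binary ones.
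\end{abstract}

\section{INTRODUCTION}
Fairness requirements on automated decisions are usually enforced through a statistic computed on training data. Jiang et al.\ (2019) proposed to compare the score distributions of demographic groups in Wasserstein-1 distance, which accounts for all decision thresholds at once. They add this distance as a penalty to logistic regression, and give a demographically blind variant whose score does not use the sensitive attribute.

The penalty does not vanish when there is nothing to correct. If all groups have the same feature distribution, every blind model is perfectly fair, yet a fixed model shows an empirical disparity of order $n^{-1/2}$. A constant model shows none. A heavily penalized learner therefore has two options. It can shrink its weights to zero, or it can find a direction along which the samples happen to look alike. Uniform convergence bounds cannot tell which option wins, since they control the \emph{largest} disparity over all directions.

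In this paper, we ask for the \emph{smallest} one, which we call the training floor. We show that it has order $(nd\log d)^{-1/2}$ for every log-concave feature distribution, and that directions attaining this order lie close to nearly every direction. This locates the penalty weight at which logistic regression passes from consistency to complete collapse. For two groups of equal size, we follow the floor into the regime where $d$ is proportional to $n$, and show that it falls polynomially below $1/n$. Finally, we find that the encoding of the features matters greatly. With random binary features, parity can hold exactly at every threshold once $d$ has order $\log^3 n$, and not before. All upper and lower bounds match up to constant factors.

\section{EMPIRICAL DISPARITY}
There are $k\ge2$ groups of sizes $n=n_1\le\dots\le n_k$, with total size $N$. The feature vectors $x_a^i$, for group $a$ and $i\le n_a$, are independent copies of a random vector $X\sim\mu$ in $\R^d$, $d\ge2$. A blind logistic model outputs the belief $\sigma(w\cdot x+b)$, where $\sigma(t)=1/(1+e^{-t})$.

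The empirical \emph{strong pairwise demographic disparity (SPDD)} of Jiang et al.\ is the sum, over ordered pairs of groups, of the $\W_1$ distances between their empirical belief distributions. We denote it by $D(w,b)$. Write $w=r\theta$ with $r>0$ and $|\theta|=1$, and let $\hat F_a^\theta$ be the empirical distribution function of $\theta\cdot x$ in group $a$. Then
\begin{equation}\label{eq:D}
D(r\theta,b)=\sum_{a\ne a'}\int_\R\big|\hat F_a^\theta(t)-\hat F_{a'}^\theta(t)\big|\;r\sigma'(rt+b)\,dt .
\end{equation}
The weight $r\sigma'(rt+b)$ integrates to one, so $\E D(w,b)\le k^2/\sqrt n$ for each fixed model.

Except in Section~\ref{sec:exact}, $\mu$ has a log-concave density. Examples include Gaussians and uniform distributions on convex bodies. After an affine change of features we may assume that $\mu$ is isotropic, that is, centered with identity covariance. Then $b$ and $r$ are the mean and standard deviation of the logit. Since $D(0,b)=0$, the scale must be fixed, and we define the \emph{training floor} as
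\[
D^*=\min_{|\theta|=1}D(\theta,0).
\]
Throughout, $\eps=(nd\log d)^{-1/2}$, and $d\theta$ is the uniform probability measure on the sphere. The constants $c,C>0$ may change from line to line. They may depend on $k$ and on parameters declared fixed, but never on $\mu$, $d$ or the group sizes.

\section{THE TRAINING FLOOR}

\subsection{LOG-CONCAVE FEATURES}
\paragraph{Preliminary.} We use the following facts (Lov\'asz and Vempala, 2007, Section 5). Marginals of $\mu$ are isotropic and log-concave. In dimension one or two, their densities are at most $C$ everywhere and at least $c_0$ on the centered ball of radius $c_0$, for a universal $c_0\le1$. The distribution function of $\theta\cdot X$ is log-concave, and
\begin{equation}\label{eq:tail}
\PP(|\theta\cdot X|>t)\le e^{1-t}.
\end{equation}
We also use concentration of measure: if two subsets of the sphere, or of a product of two spheres, are at distance $\kappa$, then the product of their measures is at most $Ce^{-cd\kappa^2}$ (Ledoux, 2001). Lastly, symmetrization and contraction (Ledoux and Talagrand, 1991) give
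\begin{equation}\label{eq:lip}
\E\sup_{|\theta|=1}\Big|\frac1{n_a}\sum_i|\theta\cdot x_a^i|-\E|\theta\cdot X|\Big|\le4\sqrt{d/n_a}.
\end{equation}

\begin{proposition}\label{prop:floor}
Fix $\delta>0$. There is $C$ such that, if $n\ge Cd\log d$, then with probability at least $1-\delta$
\[
\frac{1}{C\sqrt{nd\log d}}\le D^*\le\frac{C}{\sqrt{nd\log d}}.
\]
\end{proposition}

The rest of this subsection proves Proposition~\ref{prop:floor}. The lower bound holds in the following stronger form.

\begin{lemma}\label{lem:lower}
Fix $\delta>0$. There is $C$ such that, if $n\ge Cd\log d$, then with probability at least $1-\delta$ we have $D(w,b)\ge|w|e^{-|w|-|b|}\eps/C$ for all $(w,b)$.
\end{lemma}
The proof is given in Appendix A.

\paragraph{Planting a Fair Direction.} For the upper bound, we tilt the distribution of the data so that one direction looks unusually fair. We then show that the tilt is almost invisible when the direction is random.

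\begin{lemma}\label{lem:second}
Let $L_\theta\ge0$ be functions of the data with $\E L_\theta=1$ and $\E[L_\theta D(r\theta,b)]\le u$ for all $\theta$. Put $\Phi(\theta,\theta')=\E L_\theta L_{\theta'}$, and suppose that $\iint\Phi\le1+\eta$. Then, with probability at least $1-16\eta-\delta$, the set $\G=\{\theta:D(r\theta,b)\le4u/\delta\}$ satisfies $\int_\G L_\theta\,d\theta\ge1/2$.
\end{lemma}
\begin{proof}
By Chebyshev's inequality, $\int L_\theta\,d\theta\ge3/4$ except with probability $16\eta$. The integral over the complement of $\G$ has mean at most $\delta/4$, so it exceeds $1/4$ with probability at most $\delta$.
\end{proof}

To bound $\Phi$, we need to know how dependent two projections are. Split the line into $J$ consecutive intervals $I_1^\theta,\dots,I_J^\theta$, called bins, that have equal probability under $\theta\cdot X$. For two directions, let $\alpha$ be the sine of the angle between them, and define
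\[
P_{ij}=J\,\PP\big(\theta\cdot X\in I_i^\theta,\ \theta'\cdot X\in I_j^{\theta'}\big),\qquad H=\|P\|_F^2 .
\]
The matrix $P$ is doubly stochastic, so $1\le H\le J$. For independent uniform directions, $\alpha^2$ has the $\mathrm{Beta}(\frac{d-1}2,\frac12)$ law. This law stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$, and therefore
\begin{equation}\label{eq:angle}
\PP(\alpha\le t)\le t^{d-1}.
\end{equation}

\begin{lemma}\label{lem:pairs}
\emph{(i)} For all directions with $\alpha>0$, $H\le C\alpha^{-1}\log^3(2+J\alpha)$.

\emph{(ii)} Fix $K$. If $d$ is large and $J\le d^K$, then $H\le1+d^{-c}$ for all pairs outside a set of measure $\exp(-d^{3/4})$.
\end{lemma}

\begin{lemma}\label{lem:perm}
Let $A$ be an $m\times m$ doubly stochastic matrix with singular values $1=s_0\ge s_1\ge\cdots$, and let $\Pi(A)=m^m\perm(A)/m!$.

\emph{(i)} $\Pi(A)\le\prod_{j\ge1}(1-s_j)^{-1}$.

\emph{(ii)} If $\rho^2=\sum_{j\ge1}s_j^2\le c$, then $\Pi(A)\le1+C\rho$.
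\end{lemma}
The proofs are given in Appendices B and C. We can now show that directions with disparity $O(\eps)$ exist near most points of the sphere.

\begin{lemma}\label{lem:upper}
Fix $\delta>0$. There is $C$ such that the following holds whenever $d\ge C$ and $n\ge d\log d$. For each $r>0$ and $b$, with probability at least $1-\delta$, all directions outside a set of measure $\exp(-d^{4/5})$ lie within distance $2d^{-1/20}$ of $\{\theta:D(r\theta,b)\le C\eps\}$.
\end{lemma}
\begin{proof}
\emph{The tilt.} Let $J=\lfloor d\log d/(100k)\rfloor$, and consider a group of size $m\ge J$. Let $T$ be the $m\times J$ matrix in which $T_{ij}$ is $m$ times the length of $[\frac{i-1}m,\frac im]\cap[\frac{j-1}J,\frac jJ]$. Its rows sum to $1$ and its columns to $m/J$, so $\|T\|^2\le m/J$. Let $Q$ be the transition matrix of the walk on the path $\{1,\dots,J\}$ that moves to each neighbor with probability $1/4$ and otherwise stays. It is symmetric, with eigenvalues $\cos^2(\pi j/(2J))$ for $0\le j<J$.

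To generate the tilted group, draw a uniform permutation $\omega$. Independently for each individual $i$, draw a bin from row $\omega(i)$ of $TQ$, and draw $x^i$ from $\mu$ conditioned on $\theta\cdot x^i$ lying in that bin. If $j_i$ denotes the bin of $\theta\cdot x^i$, the likelihood ratio with respect to $\mu^{\otimes m}$ is $\E_\omega\prod_iJ(TQ)_{\omega(i)j_i}$. Let $L_\theta$ be the product of these ratios over the groups.

\emph{Disparity under the tilt.} Fix $t\in I_j^\theta$ and condition on $\omega$. The individuals are independent and their laws average to $\mu$, so $\hat F_a^\theta(t)$ has mean $\PP(\theta\cdot X\le t)$. The indicator of $\theta\cdot x^i\le t$ is deterministic unless row $\omega(i)$ of $T$ charges one of $j-1,j,j+1$. There are at most $3m/J+2\le5m/J$ such rows, so $\hat F_a^\theta(t)$ has variance at most $5/(4mJ)$. By \eqref{eq:D},
\[
\E[L_\theta D(r\theta,b)]\le3k^2/\sqrt{nJ}\le C\eps .
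\]

\emph{The second moment.} The factor of $\Phi(\theta,\theta')$ contributed by a group of size $m$ is
\[
\E_\omega\prod_iJ\,(TQPQT^\top)_{i\omega(i)}=\Pi(A),\qquad A=\tfrac Jm\,TQPQT^\top .
\]
The matrix $A$ is doubly stochastic, has rank at most $J$, and satisfies $s_j(A)\le\min\{s_j(P),s_j(Q)\}$. In particular, $1-s_j(A)\ge(j/J)^2$ for $j<J$. Lemma~\ref{lem:perm}(i) thus gives, for all pairs,
\begin{equation}\label{eq:all}
\Phi\le(J^J/J!)^{2k}\le e^{2kJ}\le d^{d/50}.
\end{equation}
At most $4H$ singular values of $A$ exceed $1/2$, and their total sum is at most $\sqrt{JH}$. The same lemma therefore also gives $\log\Phi\le k(8H\log J+2\sqrt{JH})$. By Lemma~\ref{lem:pairs}(i), for large $d$,
\begin{equation}\label{eq:far}
\Phi\le\exp(d^{3/5})\qquad\text{if }\alpha\ge d^{-1/10}.
\end{equation}
Finally, if $H\le1+d^{-c}$, then $\Phi\le1+o(1)$ as $d\to\infty$, by Lemma~\ref{lem:perm}(ii). Combining these bounds with Lemma~\ref{lem:pairs}(ii) and \eqref{eq:angle},
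\[
\iint\Phi\le1+o(1)+\exp(d^{3/5}-d^{3/4})+d^{d/50-(d-1)/10}=1+o(1).
\]
By Lemma~\ref{lem:second}, with probability at least $1-\delta/2$ the set $\G=\{\theta:D(r\theta,b)\le C\eps\}$ satisfies $\int_\G L_\theta\,d\theta\ge1/2$.

\emph{Spread over the sphere.} Let $\kappa=d^{-1/20}$, and let $Z(v)$ be the average of $L_\theta\mathbf 1_\G(\theta)$ over the cap $|\theta-v|\le\kappa$. This cap has measure at least $(\kappa/3)^d$. By \eqref{eq:angle}, \eqref{eq:all} and \eqref{eq:far},
\[
\E Z(v)^2\le\exp(d^{3/5})+d^{d/50-(d-1)/10}(3/\kappa)^d\le\exp(d^{3/5})+1 .
\]
Hence $\int Z^2\le\exp(2d^{3/5})$ with probability $1-o(1)$. When also $\int Z=\int_\G L_\theta\,d\theta\ge1/2$, the Cauchy--Schwarz inequality shows that $\{Z>0\}$ has measure at least $\frac14\exp(-2d^{3/5})$. Every point of this set is within $\kappa$ of $\G$. By concentration, the points farther than $\kappa$ from it have measure at most $C\exp(2d^{3/5}-cd^{9/10})\le\exp(-d^{4/5})$.
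\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
The lower bound is Lemma~\ref{lem:lower}. For large $d$, the upper bound follows from Lemma~\ref{lem:upper}. For bounded $d$, it follows from $\E D(\theta,0)\le k^2/\sqrt n$ and Markov's inequality.
\end{proof}

\begin{remark}
The same order holds for any fixed logit scale and intercept. If the groups have different feature distributions but share a log-concave marginal on a subspace of dimension $d'$, the upper bound applies within that subspace, with $d'$ in place of $d$.
\end{remark}

\subsection{COLLAPSE OF PENALIZED LOGISTIC REGRESSION}
Fix $r^*>0$ and $b^*$. Let $w^*=r^*\theta^*$, where $\theta^*$ is uniform on the sphere and independent of the features. Draw the labels independently with $\PP(y=1\mid x)=\sigma(w^*\cdot x+b^*)$. Let $\hat\cL$ be the average logistic loss, and let $(\hat w,\hat b)$ be any global minimizer of
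\[
\hat\cL(w,b)+\lambda D(w,b),\qquad\lambda\ge0 .
\]
The true model is perfectly fair, so any effect of the penalty is due to sampling.

\begin{proposition}\label{prop:collapse}
Let $n\to\infty$ with $d\log d=o(n)$. A minimizer exists with probability tending to one, and the following hold.
\begin{enumerate}
\item[\emph{(i)}] If $\lambda/\sqrt{nd\log d}\to0$, then $|\hat w-w^*|+|\hat b-b^*|\to0$ in probability.
\item[\emph{(ii)}] If $\lambda/\sqrt{nd\log d}\to\infty$, then $\PP(\hat w=0)\to1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $v=(w,b)$ and $\tilde X=(X,1)$. The population loss $\cL$ is convex, 1-Lipschitz and minimized at $v^*=(w^*,b^*)$. For a unit vector $z$ we have $\E(z\cdot\tilde X)^2=1$ and $\E(z\cdot\tilde X)^4\le C$. By the Cauchy--Schwarz and Chebyshev inequalities, at least half of this second moment comes from the event $|v\cdot\tilde X|\le C|v|$. The Hessian $\E\,\sigma'(v\cdot\tilde X)\tilde X\tilde X^\top$ is therefore bounded below on bounded sets, uniformly in $d$. It follows that
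\begin{equation}\label{eq:growth}
\cL(v)-\cL(v^*)\ge c\min\{|v-v^*|^2,\ |v-v^*|\}.
\end{equation}
Choose a constant $R>|v^*|$ such that $\cL\ge1$ on the sphere $|v|=R$. By symmetrization and contraction, $\E\sup_{|v|\le R}|\hat\cL-\cL|\le C\sqrt{d/N}\to0$. The objective at $v=0$ equals $\hat\cL(0)=\log2<1$. Since $\hat\cL$ is convex, with probability tending to one minimizers exist and all lie in $|v|\le R$.

For (i), we may pass to a subsequence along which $d$ is bounded or $d\to\infty$. In the first case take $\theta=\theta^*$. In the second, use Lemma~\ref{lem:upper} and the independence of $\theta^*$ from the features. Either way, for each $\delta$, with probability at least $1-\delta-o(1)$ there is $\theta$ with $|\theta-\theta^*|=o(1)$ and $D(r^*\theta,b^*)\le C\eps$. As $\lambda\eps\to0$, the objective at $(r^*\theta,b^*)$ is $\cL(v^*)+o_P(1)$. On this event $\cL(\hat v)\le\cL(v^*)+o_P(1)$, and \eqref{eq:growth} gives the claim.

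For (ii), the logistic loss is 1-Lipschitz in the logit. By \eqref{eq:lip}, with probability tending to one, $\hat\cL(w,b)\ge\hat\cL(0,b)-2|w|$ for all $(w,b)$. On the event of Lemma~\ref{lem:lower}, $\lambda D(w,b)\ge\lambda\eps e^{-2R}|w|/C$ whenever $|v|\le R$. This is eventually at least $3|w|$, so $(0,b)$ is strictly better than any such $(w,b)$ with $w\ne0$.
\end{proof}

For rotation-invariant $\mu$, the result holds for every deterministic $\theta^*$ by symmetry. Note that a comparison of the true model with the constant one would predict collapse at $\lambda\asymp\sqrt n$. The learner survives a further factor $\sqrt{d\log d}$ by moving to a nearby direction that looks fairer by chance.

\begin{remark}
Jiang et al.\ penalize the sum of the distances from the groups to their Wasserstein-1 barycenter. The distribution function of the barycenter is a pointwise weighted median of those of the groups, so this penalty lies between $D/(2k-2)$ and $kD$. Proposition~\ref{prop:collapse} therefore holds for it with the same proof, provided that the barycenter is that of the current model. It does not cover the variant in which the barycenter is frozen at initialization.
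\end{remark}

\subsection{PROPORTIONALLY MANY FEATURES}
From now on $k=2$ and $n_1=n_2=n$. Proposition~\ref{prop:floor} ends at $d\asymp n/\log n$, where the floor has order $1/n$. Beyond that point, the model can pair off individuals of the two groups much more accurately than the spacing between their scores.

\begin{proposition}\label{prop:high}
Fix $\gamma,\delta\in(0,1)$. There is $C$ such that, if $n\ge C$ and $\gamma n/\log n\le d\le(1-\gamma)n$, then with probability at least $1-\delta$
\[
C^{-1}n^{-n/(n-d)}\le D^*\le Cn^{-n/(n-d)} .
\]
\end{proposition}

For example, the floor has order $n^{-2}$ at $d=n/2$ and $n^{-10}$ at $d=0.9n$. The proof uses a different tilt. For a finite-valued function $U$ of the features, let $h_1,h_2$ be its histograms in the two groups, and let $\PP(h)$ be the probability of a histogram $h$. Define
\[
L_U=\mathbf 1\{h_1=h_2\}/\PP(h_1).
\]
Then $\E L_U=1$, and tilting by $L_U$ leaves the law of the first group unchanged.

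\begin{lemma}\label{lem:cycle}
Let $U,U'$ have joint law $p_{uv}$ and positive marginals $p_u,p'_v$. Let $M_{uv}=p_{uv}/\sqrt{p_up'_v}$, with singular values $1=s_0\ge s_1\ge\cdots$. Then
\[
\E L_UL_{U'}\le\prod_{i=1}^n\Big(1+\frac{\|M\|_F^2-1}i\Big)
\qquad\text{and}\qquad
\E L_UL_{U'}\le\prod_{j\ge1}\frac1{1-s_j^2}.
\]
\end{lemma}
\begin{proof}
We have $\E L_UL_{U'}=\sum_{h,h'}\PP(h,h')^2/(\PP(h)\PP(h'))$, where $h,h'$ are the histograms of $U,U'$ in one group. If sequences $(u_i),(v_i)$ have these histograms and $\omega$ is a uniform permutation, then
\[
\frac{\PP(h,h')}{\PP(h)\PP(h')}=\E_\omega\prod_i\frac{p_{u_iv_{\omega(i)}}}{p_{u_i}p'_{v_{\omega(i)}}}.
\]
Squaring and averaging over independent sequences drawn from $p$ and $p'$ gives
\[
\E L_UL_{U'}=\E_\omega\sum_{u_1,\dots,u_n}\prod_i(MM^\top)_{u_iu_{\omega(i)}}=\E_\omega\prod_{\text{cycles }O\text{ of }\omega}\tr(MM^\top)^{|O|}.
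\]
Each trace is at most $\|M\|_F^2$, and $\E_\omega z^{\#\text{cycles}}=\prod_i(1+(z-1)/i)$. This proves the first bound. By the cycle index formula, the last display also equals the sum of all monomials of degree $n$ in the $s_j^2$. Since $s_0=1$, the second bound follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:high}]
\emph{Lower bound.} Let $g$ be the density of $\theta\cdot X$. It is at least $\min\{c_0,g(t)\}$ between $0$ and $t$, so \eqref{eq:tail} gives $g(t)\le Ce^{-|t|}$. Since $\sigma'(t)\ge e^{-|t|}/4$, the belief $\sigma(\theta\cdot X)$ has a bounded density. If $D(\theta,0)\le u$, the belief vector of the first group lies in one of $n!$ $\ell_1$-balls of radius $nu$ determined by the second group. Each has volume $(2nu)^n/n!$, so $\PP(D(\theta,0)\le u)\le(Cnu)^n$.

By \eqref{eq:lip}, the map $\theta\mapsto D(\theta,0)$ is $C$-Lipschitz except with probability $\delta/4$. A $u$-net of size $(3/u)^d$ then gives
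\[
\PP(D^*\le u)\le\delta/4+C^nn^nu^{n-d}.
\]
For $u=c\,n^{-n/(n-d)}$ with $c$ small, the last term is at most $2^{-n}$, because $n-d\ge\gamma n$.

\emph{Upper bound.} Let $J=\lfloor c_1n^{n/(n-d)}\rfloor$, where $c_1<1$ will be chosen small. For large $n$ we have $J\le d^{2/\gamma}$. Let $L_\theta=L_U$, where $U$ is the bin of $\theta\cdot x$. Under the tilt the groups can be matched within bins. Each bin holds an expected fraction $1/J$ of a group, and the intervals $\sigma(I_j^\theta)$ have total length one. Hence $\E[L_\theta D(\theta,0)]\le2/J$. By Lemma~\ref{lem:second}, it remains to show that $\iint\Phi\le1+o(1)$.

Here $M=P$, so Lemma~\ref{lem:cycle} gives
\begin{equation}\label{eq:prod}
\Phi\le\prod_{i=1}^n\big(1+(H-1)/i\big)\le(en)^{H-1}.
\end{equation}
Pairs with $H\le1+d^{-c}$ contribute at most $1+o(1)$. By Lemma~\ref{lem:pairs}, the other pairs with $\alpha\ge n^{-1/2}$ contribute at most $\exp(C\sqrt n\log^4n-d^{3/4})=o(1)$.

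Cover the remaining pairs by $O(\log n)$ classes indexed by $t=2^j/J\le2n^{-1/2}$. The class $j=0$ is $\{\alpha\le t\}$, and the others are $\{t/2<\alpha\le t\}$. Since $Jt\ge1$ and $1-d/n\ge\gamma$, on each class
\[
H\le Ct^{-1}\log^3(2+Jt)\le Ct^{-1}(Jt)^{1-d/n}\le\eta ny,
\qquad\text{where } y=t^{-d/n},\quad\eta=Cc_1^\gamma .
\]
As $d\ge\gamma n/\log n$, we have $y\ge y_0:=e^{\gamma/3}$ for large $n$. Hence, by \eqref{eq:prod},
\[
\Phi\le(y/y_0)^n\prod_{i=1}^n\Big(1+\frac{\eta y_0n}i\Big)
\le(y/y_0)^n\exp\Big(n\int_0^1\log\big(1+\tfrac{\eta y_0}x\big)dx\Big)\le t^{-d}e^{-\gamma n/6},
\]
once $c_1$ is small enough. By \eqref{eq:angle}, each class contributes at most $Je^{-\gamma n/6}$, so together they contribute $o(1)$.
\end{proof}

\subsection{EXACT PARITY}\label{sec:exact}
A model has $D(w,b)=0$ if and only if it satisfies demographic parity on the training set at every threshold. Equivalently, for some permutation $\omega$,
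\begin{equation}\label{eq:match}
w\cdot(x_1^i-x_2^{\omega(i)})=0,\qquad i=1,\dots,n .
\end{equation}
If $\mu$ has a density, each of these $n!$ systems almost surely has full rank, so a solution $w\ne0$ exists exactly when $d\ge n+1$. Features are often binarized, however, as Jiang et al.\ do for the Adult dataset. For random binary features the answer is very different.

\begin{proposition}\label{prop:binary}
Let $\mu$ be uniform on $\{0,1\}^d$.
\begin{enumerate}
\item[\emph{(i)}] Fix $\delta>0$. If $n\ge C$ and $d\ge C\log^3n$, then with probability at least $1-\delta$ some nonzero $w\in\{0,1\}^d$ has $D(w,b)=0$ for all $b$.
\item[\emph{(ii)}] There is a universal $c>0$ such that, if $d\le c\log^3n$, then with probability $1-O(n^{-1/8})$ we have $D(w,b)>0$ for all nonzero $w\in\R^d$ and all $b$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of (i)]
Let $m=\lceil C_1\log^3n\rceil$, and use only $2m$ of the features. For an $m$-subset $T$ of them, let $U_T=\sum_{i\in T}x_i$. Let $\mathcal H$ be the set of histograms supported within $\sqrt{m\log n}$ of $m/2$, and put $\tilde L_T=L_{U_T}\mathbf 1\{h_1\in\mathcal H\}$. Hoeffding's inequality gives $\E\tilde L_T\ge1-2/n$. For a large universal $C_1$,
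\[
\E\tilde L_T^2=|\mathcal H|\le(n+1)^{2\sqrt{m\log n}+1}\le2^m .
\]
Now let $|T\setminus T'|=s\ge1$. The functions
\[
e_j^T=\binom mj^{-1/2}\sum_{S\subseteq T,\ |S|=j}\ \prod_{i\in S}(2x_i-1),\qquad0\le j\le m,
\]
form an orthonormal basis of the functions of $U_T$. We have $\E e_j^Te_{j'}^{T'}=0$ for $j\ne j'$, and $\E e_j^Te_j^{T'}=\binom{m-s}j/\binom mj\le e^{-sj/m}$. These numbers are therefore the singular values in Lemma~\ref{lem:cycle}, and
\[
\E\tilde L_T\tilde L_{T'}\le\prod_{j\ge1}(1-e^{-2sj/m})^{-1}\le\exp\Big(\frac{\pi^2m}{12s}\Big).
\]
Let $Z$ be the average of $\tilde L_T$ over all $T$. For independent uniform $T,T'$, the value $s$ has probability $\binom ms^2/\binom{2m}m$. The terms of $\E Z^2$ with $s\ge m/4$ total at most $e^{\pi^2/3}<27$. Those with $7\le s<m/4$ total at most $e^{-m/8+\pi^2m/84}=o(1)$, by Hoeffding's inequality. Those with $s\le6$ total at most $m^C4^{-m}e^{\pi^2m/12}=o(1)$.

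Hence $\PP(Z>0)\ge(\E Z)^2/\E Z^2\ge1/30$ for large $n$. When $Z>0$, the indicator vector of some $T$ satisfies \eqref{eq:match}. Disjoint blocks of $2m$ features are independent, so $\lceil30\log(1/\delta)\rceil$ blocks suffice.
\end{proof}

\paragraph{Excluding All Real Weights.} For (ii), we reduce the weights modulo a prime and follow a potential as their coordinates are revealed. The same potential will bound both the probability that a weight vector works and the number of weight vectors like it. Let $\ell=\log n$, and choose a prime $p\in[\ell^3,2\ell^3]$. For a probability distribution $\nu$ on $\F_p$, define
\[
\varphi(z)=\log(1+n\nu(z)),\qquad\Psi(\nu)=\sum_{z\in\F_p}\varphi(z).
\]
Adding a fair bit with weight $t$ replaces $\nu(z)$ by $(\nu(z)+\nu(z-t))/2$. This increases $\Psi$ by exactly
\begin{equation}\label{eq:inc}
\Delta_\nu(t)=\sum_z\log\cosh\frac{\varphi(z)-\varphi(z+t)}2\ \ge0 .
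\end{equation}

\begin{lemma}\label{lem:growth}
There is a universal $C_2$ such that, if $n$ is large and $\Psi(\nu)\le p\ell/10$, then
\[
\sum_{t\ne0}e^{-\Delta_\nu(t)/8}\le C_2\Psi(\nu)/\ell^3 .
\]
\end{lemma}
The proof is given in Appendix D.

\begin{proof}[Proof of (ii)]
The system \eqref{eq:match} has integer coefficients. If it has a nonzero real solution, it has an integer solution whose entries have greatest common divisor one. Reducing modulo $p$ gives a nonzero $v\in\F_p^d$ such that $v\cdot x$ has the same histogram in both groups. We take a union bound over $v$.

Let $\nu_i$ be the law of $v_1X_1+\dots+v_iX_i$ on $\F_p$, and put
\[
\Gamma(v)=\Psi(\nu_d)-\Psi(\nu_0)=\sum_{i=1}^d\Delta_{\nu_{i-1}}(v_i),\qquad\text{where }\Psi(\nu_0)=\log(1+n).
\]
A histogram is a vector of independent Poisson variables with means $n\nu_d(z)$, conditioned to sum to $n$. The conditioning event has probability at least $1/(e\sqrt n)$. A Poisson variable with mean $u$ has no atom larger than $(1+u)^{-1/2}$, since its largest atom is $e^{-u}$ for $u<1$ and at most $(2\pi\lfloor u\rfloor)^{-1/2}$ otherwise. The two histograms therefore agree with probability at most
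\begin{equation}\label{eq:agree}
e\sqrt n\,e^{-\Psi(\nu_d)/2}\le e^{1-\Gamma(v)/2}.
\end{equation}

The first nonzero coordinate of $v$ already gives $\Gamma(v)\ge2\log(1+n/2)-\log(1+n)\ge\ell/2$. Let $j$ be an integer in $[\ell/2,p\ell/20]$. If $\Gamma(v)\le j$, then $\Psi(\nu_i)\le\min\{4j,p\ell/10\}$ for all $i$. Summing over $v_d,v_{d-1},\dots,v_1$ in turn and applying Lemma~\ref{lem:growth},
\[
\#\{v:\Gamma(v)\le j\}\le e^{j/8}\sum_{v:\Gamma(v)\le j}e^{-\Gamma(v)/8}\le e^{j/8}\big(1+4C_2j/\ell^3\big)^d\le e^{j/4},
\]
provided that $d\le\ell^3/(32C_2)$. The sum of \eqref{eq:agree} over $v\ne0$ is thus at most
\[
C\sum_{j\ge\ell/2}e^{j/4-j/2}+Cp^de^{-p\ell/40}=O(n^{-1/8}),
\]
since $d\log p=O(\ell^3\log\ell)$ and $p\ell\ge\ell^4$.
\end{proof}

\section{RELATED WORK}
Earlier work falls into three areas. The first is fairness through optimal transport. After Jiang et al.\ (2019), optimal fair predictors were characterized with access to the sensitive attribute (Chzhen et al., 2020; Le Gouic et al., 2020) and without it (Divol and Gaucher, 2024). Empirical Wasserstein penalties remain in use (Medina-Olivares et al., 2026), and Le (2026) studies the convergence of their subgradients. We know of no previous determination of the minimum of such a penalty, or of the weight at which it forces a constant model.

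The second area concerns projections of random samples. Niles-Weed and Rigollet (2022) and Boedihardjo (2024) bound the largest Wasserstein error over directions. The theory of projection pursuit asks which limiting distributions the projections of a sample can have (Diaconis and Freedman, 1984; Bickel et al., 2018; Montanari and Zhou, 2022; Huang et al., 2026). These results describe unusually large deviations from the population, whereas the floor concerns unusually small ones.

The third area, which is technically the closest, concerns unmatched samples. The cycle identity in Lemma~\ref{lem:cycle} is the standard second moment computation for the broken sample problem (see Bai and Hsing, 2005). The scale $d\log d$ appears in Gong et al.\ (2026), who prove a lower bound for detecting a hidden linear dependence at noise variance of order $1/(d\log d)$. Our first tilt is a permutation mixture in the sense of Han and Niles-Weed (2024). They prove Lemma~\ref{lem:perm}(i) for positive semidefinite matrices and use the doubly centered expansion behind Lemma~\ref{lem:perm}(ii). We adapt both to the nonsymmetric matrices produced by two different directions. Gaussian representations of permanents are also used by Anari et al.\ (2017), and McCullagh (2014) gives asymptotics for $\Pi(A)$. In Section~\ref{sec:exact}, counting weight vectors modulo a prime follows the practice of inverse Littlewood--Offord theory (Ferber et al., 2021), and the translation bound in Appendix D goes back to Erd\H{o}s and Heilbronn (1964) and Olson (1968).

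\section{CONCLUSIONS}
We determined, up to constants, how fair a logistic model can look on its training set when the groups are identically distributed. With log-concave features, a search over directions reduces the sampling disparity by a factor $\sqrt{d\log d}$, and this sets the penalty weight at which the model collapses. With two equal groups, the reduction is far larger when $d$ is proportional to $n$, and $\Theta(\log^3n)$ binary features remove the disparity altogether. Training and held-out disparities can thus lie on different scales even for a perfectly fair model. Our results concern global minima, and we do not know how close to the floor an efficient algorithm can get.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
N. Anari, L. Gurvits, S. Oveis Gharan, and A. Saberi. Simply exponential approximation of the permanent of positive semidefinite matrices. \emph{FOCS}, 2017.

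Z. Bai and T. Hsing. The broken sample problem. \emph{Probab. Theory Related Fields}, 131, 2005.

P. Bickel, G. Kur, and B. Nadler. Projection pursuit in high dimensions. \emph{PNAS}, 115, 2018.

M. Boedihardjo. Sharp bounds for max-sliced Wasserstein distances. arXiv:2403.00666, 2024.

E. Chzhen, C. Denis, M. Hebiri, L. Oneto, and M. Pontil. Fair regression with Wasserstein barycenters. \emph{NeurIPS}, 2020.

P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. \emph{Ann. Statist.}, 12, 1984.

V. Divol and S. Gaucher. Demographic parity in regression and classification within the unawareness framework. arXiv:2409.02471, 2024.

R. Eldan and B. Klartag. Pointwise estimates for marginals of convex bodies. \emph{J. Funct. Anal.}, 254, 2008.

P. Erd\H{o}s. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.}, 51, 1945.

P. Erd\H{o}s and H. Heilbronn. On the addition of residue classes mod $p$. \emph{Acta Arith.}, 9, 1964.

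A. Ferber, V. Jain, K. Luh, and W. Samotij. On the counting problem in inverse Littlewood--Offord theory. \emph{J. London Math. Soc.}, 103, 2021.

S. Gong, Y. Wu, and J. Xu. The broken-sample problem revisited II: Detecting hidden linear dependencies. arXiv:2611.29186, 2026.

Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

B. Huang, M. Sellke, and N. Sun. Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416, 2026.

R. Jiang, A. Pacchiano, T. Stepleton, H. Jiang, and S. Chiappa. Wasserstein fair classification. \emph{UAI}, 2019.

T. Le. Convergence of empirical subgradients for optimal transport-based objectives. arXiv:2605.28134, 2026.

T. Le Gouic, J.-M. Loubes, and P. Rigollet. Projection to fairness in statistical learning. arXiv:2005.11720, 2020.

M. Ledoux. \emph{The Concentration of Measure Phenomenon}. AMS, 2001.

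M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30, 2007.

P. McCullagh. An asymptotic approximation for the permanent of a doubly stochastic matrix. \emph{J. Stat. Comput. Simul.}, 84, 2014.

V. Medina-Olivares, S. Lessmann, and J. Crook. findr: Transparent and fair credit risk decisions through semi-structured regressions. arXiv:2608.24582, 2026.

A. Montanari and K. Zhou. Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks. arXiv:2206.06526, 2022.

J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. \emph{Bernoulli}, 28, 2022.

J. Olson. An addition theorem modulo $p$. \emph{J. Combin. Theory}, 5, 1968.
\par}

\appendix
\bigskip\noindent{\Large\bf Appendix}

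\section{Lower Bound on the Floor}
\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $J=\lceil Kd\log d\rceil$, where $K$ will depend on $\delta$. By assumption, $n/J$ may be taken larger than any given constant. Split $[-c_0,c_0]$ into $J$ intervals of equal length, with centers $t_j$. Fix a smooth odd function $\psi$ supported in $[-\frac12,\frac12]$ such that $|\psi|\ge1$ on a set of length $\frac12$. Put $\psi_j(t)=\psi(J(t-t_j)/(2c_0))$ and
\[
g_j^a(\theta)=\frac1{n_a}\sum_i\psi_j(\theta\cdot x_a^i)-\E\psi_j(\theta\cdot X),\qquad G(\theta)=\sum_{j=1}^J|g_j^1(\theta)-g_j^2(\theta)| .
\]
Integration by parts gives $G(\theta)\le CJ\int_{-c_0}^{c_0}|\hat F_1^\theta-\hat F_2^\theta|$. On this interval, $\sigma'(rt+b)\ge e^{-r-|b|}/4$. By \eqref{eq:D}, it suffices to prove that $G(\theta)\ge c\sqrt{J/n}$ for all unit $\theta$.

\emph{One direction.} The law of $\theta\cdot X$ is a mixture that gives weight $2c_0^2$ to the uniform law on $[-c_0,c_0]$. Call an individual of group 1 \emph{active in interval $j$} if its projection is drawn from the uniform component and satisfies $|\psi_j|\ge1$. This has probability at least $c_0^2/J$. By Chernoff's bound and a union bound, except with probability $2^Je^{-cn}\le e^{-J}$, every set of $\lceil J/2\rceil$ intervals holds at least $cn$ active individuals. On this event, at least $J/2$ intervals hold $cn/J$ or more active individuals each. Call these intervals \emph{full}.

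Condition on group 2, and on everything about the projections of group 1 except the side of $t_j$ on which each active individual lies. As $\psi$ is odd, the variables $n(g_j^1-g_j^2)$ are now independent. Each is a constant plus a sum of random signs with coefficients of modulus at least one. By the inequality of Erd\H{o}s (1945), such a sum with $m$ terms lies in a given interval of length $u$ with probability at most $C(1+u)/\sqrt m$. For a full interval, therefore,
\[
\PP\big(|g_j^1-g_j^2|\le\eta/\sqrt{nJ}\big)\le C\big(\eta+\sqrt{J/n}\big)\le e^{-8},
\]
for a small universal $\eta$. If $G(\theta)\le\frac\eta4\sqrt{J/n}$, this event occurs in at least $J/4$ full intervals, which has probability at most $2^Je^{-2J}$. Altogether,
\[
\PP\big(G(\theta)\le\tfrac\eta4\sqrt{J/n}\big)\le2e^{-J}.
\]

\emph{All directions.} The $l$-th partial derivative of $g_j^a$ is the centered empirical mean of $x_l\psi_j'(\theta\cdot x)$. The map $t\mapsto x_l\psi'_j(t)$ is bounded by $CJ|x_l|$ and is $CJ^2|x_l|$-Lipschitz. Symmetrization and contraction give
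\[
\E\sup_{|\theta|\le1}|\partial_lg_j^a(\theta)|\le CJ/\sqrt n+CJ^2\sqrt{\E[X_l^2|X|^2]/n}\le CJ^2\sqrt{d/n},
\]
where fourth moments are bounded using \eqref{eq:tail}. Sum over $l$, $j$ and $a\in\{1,2\}$. Except with probability $\delta/2$, the function $G$ is then $CJ^5/(\delta\sqrt n)$-Lipschitz, with $C$ universal. It therefore suffices to control $G$ on a net of size $(CJ^5/\delta)^d$. The resulting union bound $2(CJ^5/\delta)^de^{-J}$ is at most $\delta/2$ for all $d\ge2$, once $K$ is large.
\end{proof}

\section{Pairs of Projections}
\begin{proof}[Proof of Lemma~\ref{lem:pairs}(i)]
Let $f$ be the marginal density of $\mu$ on the plane spanned by $\theta$ and $\theta'$, and let $F$ be the distribution function of $\theta\cdot X$. Fix $2\le i\le(J+1)/2$, so that $i/J\le2/3$. Write $I_i^\theta=[q-w_i,q]$, $W=(i-1)w_i$ and $\ell_i=\log(eJ/i)$. By \eqref{eq:tail}, $-\ell_i\le q\le3$.

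The function $\log F$ is concave, and its chord over $I_i^\theta$ has slope at most $1/W$. Hence $F(q+W)\le ei/J$. That slope is also at least the slope of the chord over $[q,4]$, which is at least $\log(0.95J/i)/(4+\ell_i)\ge c$. Hence $W\le C$.

Take $z$ in the plane with $\theta\cdot z\in I_i^\theta$, and let $t=\min\{1,W/(4\ell_i)\}\ge cW/\ell_i$. The disc with center $(1-t)z$ and radius $tc_0$ lies in the half-plane $\{z':\theta\cdot z'\le q+W\}$. On this disc, log-concavity gives $f\ge f(z)^{1-t}c_0^t\ge cf(z)$. Therefore $f(z)t^2\le Ci/J$, which implies
\[
f(z)\le\frac{a_i}{Jw_i^2},\qquad a_i=C\ell_i^2/i .
\]
By reflection, the same bound holds for $(J+1)/2<i<J$ with $a_i=a_{J+1-i}$. It also holds for the bins of $\theta'$, whose widths we denote by $w_j'$.

The slabs defined by $I_i^\theta$ and $I_j^{\theta'}$ meet in a parallelogram of area $w_iw'_j/\alpha$. The geometric mean of the two density bounds gives $P_{ij}\le\sqrt{a_ia_j}/\alpha$ for $1<i,j<J$. Put $m_1=m_J=1$, and $m_i=\min\{1,a_i/\alpha\}$ otherwise. Then $P_{ij}\le m_i+m_j$ for all $i,j$. Since $P$ is doubly stochastic,
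\[
H\le2\sum_im_i\le\frac C\alpha+\frac C\alpha\sum_{1/\alpha<i\le J}\frac{\log^2(eJ/i)}i\le\frac C\alpha\log^3(2+J\alpha).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pairs}(ii)]
Let $\phi$ be the standard Gaussian density in the plane. We use the two-dimensional case of Theorem 1 of Eldan and Klartag (2008). It gives a universal $c_1>0$ such that, for large $d$, at least $3/4$ of all planes are \emph{good}, meaning that the marginal density of $\mu$ is within a factor $1\pm d^{-c_1}$ of $\phi$ on the disc of radius $d^{c_1}$.

A uniform pair of directions spans a uniform plane. With probability tending to one, it is within $d^{-1/4}$ of an orthonormal basis of that plane. So at least half of all pairs are within $d^{-1/4}$ of an orthonormal basis $(u,u')$ of a good plane. By concentration, all pairs outside a set of measure $Ce^{-cd^{4/5}}\le\exp(-d^{3/4})$ are within $2d^{-1/10}$ of such a basis.

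Fix such a pair, and let $g$ be the log-concave density of $V=(\theta\cdot X,\theta'\cdot X)$. By \eqref{eq:tail}, $V$ and $(u\cdot X,u'\cdot X)$ differ by at most $d^{-1/15}$ in each coordinate, except with probability $C\exp(-d^{1/30}/2)$. Put $R=\log^2d$ and $h=d^{-1/30}$. On $[-2R,2R]^2$ we have $\phi\ge\exp(-5\log^4d)$, so the exceptional probability is negligible relative to $h^2\phi$. Compare each axis-parallel square of side $h$ in this region with the concentric squares of sides $h\pm2d^{-1/15}$. We find that the average of $g$ over the square is $(1+O(\eta))\phi(z)$, for any $z$ in the square, where $\eta=d^{-c}$.

Log-concavity turns this into a pointwise estimate. A point $z$ is a corner of four such squares, each of which contains a point where $g\ge(1-O(\eta))\phi(z)$. Since $z$ lies in the convex hull of these four points, $g(z)\ge(1-O(\eta))\phi(z)$. One of the squares also contains a point $z'$ with $g(z')\le(1+O(\eta))\phi(z)$. Applying the lower bound at $2z'-z$ gives
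\[
g(z)\le g(z')^2/g(2z'-z)\le(1+O(\eta))\phi(z).
\]
Both estimates hold on $B=[-R,R]^2$. Integrating the lower one bounds the marginals $g_1,g_2$ of $g$ from below, so $g(z)\le(1+O(\eta))g_1(z_1)g_2(z_2)$ on $B$. Consequently $P_{ij}\le(1+O(\eta))/J+J\,\PP(V\notin B)$, and
\[
H\le J\max_{i,j}P_{ij}\le1+O(\eta)+2J^2e^{1-R}\le1+d^{-c}.\qedhere
\]
\end{proof}

\section{Permanents}
\begin{proof}[Proof of Lemma~\ref{lem:perm}]
(i) Take a singular value decomposition $A=\sum_js_ju_jv_j^\top$, and let $z_j$ be independent standard complex Gaussians. Put $a=\sum_j\sqrt{s_j}z_ju_j$ and $b=\sum_j\sqrt{s_j}z_jv_j$. Then $\E a_i\bar b_l=A_{il}$, so Wick's formula gives $\perm(A)=\E\prod_ia_i\bar b_i$. Also, $|a|^2=|b|^2=\sum_js_j|z_j|^2$. By the inequality of arithmetic and geometric means,
\[
\Pi(A)\le\frac1{m!}\E\Big(\sum_js_j|z_j|^2\Big)^m=\sum_{m_0+m_1+\dots=m}\ \prod_js_j^{m_j}\le\prod_{j\ge1}\frac1{1-s_j}.
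\]

(ii) Let $B=A-\mathbf 1\mathbf 1^\top/m$. Its rows and columns sum to zero, and $\|B\|_F=\rho$. Let $\zeta$ be a random point on the complex circle of radius 3, whose argument $t$ has density
\[
1+2\sum_{j\ge2}(-1)^j(1-j)3^{-j}\cos(jt)\ \ge\ 1/2
\]
with respect to the uniform law. Then $\E\zeta^j=(-1)^j(1-j)$ for all $j\ge0$. Thus $\E\zeta=0$ and $\E e^{x\zeta}=(1+x)e^{-x}$.

Let $\xi,\xi'$ be independent vectors of $m$ independent copies of $\zeta$. If the entries of $u$ sum to zero, then $\E e^{\xi^\top u}=\prod_i(1+u_i)$. Substitute $u=t_1u^1+\dots+t_ru^r$, where each $u^l$ sums to zero, and compare the coefficients of $t_1\cdots t_r$. This gives
\[
\E\prod_{l=1}^r\xi^\top u^l=\sum_{i_1,\dots,i_r\text{ distinct}}\ \prod_{l=1}^ru^l_{i_l}.
\]
The matrix $B$ is a sum of rank-one matrices whose factors sum to zero. It follows that $\E(\xi^\top B\xi')^r$ is the sum of $\prod_lB_{i_lj_l}$ over distinct $i_1,\dots,i_r$ and distinct $j_1,\dots,j_r$. Hence
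\[
\Pi(A)=\E_\omega\prod_i(1+mB_{i\omega(i)})=\sum_{r=0}^m\frac{m^r(m-r)!}{m!}\cdot\frac{\E(\xi^\top B\xi')^r}{r!}.
\]
The first fraction is at most $r^r/r!\le e^r$. Two applications of Khintchine's inequality for bounded centered variables, together with Minkowski's inequality, give $\E|\xi^\top B\xi'|^r\le(Cr\rho)^r$. The $r$-th term therefore has modulus at most $(C\rho)^r$, and the claim follows by summing.
\end{proof}

\section{Growth Modulo a Prime}
\begin{proof}[Proof of Lemma~\ref{lem:growth}]
\emph{Translates of one set.} Let $A\subset\F_p$ with $0<|A|<p/2$, and put $\partial_A(t)=|(A+t)\setminus A|$. This function is subadditive, and it is at least one for $t\ne0$. Since $\sum_t|A\cap(A+t)|=|A|^2$, at most $2|A|<p$ values of $t$ have $\partial_A(t)\le|A|/2$.

For $1\le s\le|A|/2$, let $S=\{t:\partial_A(t)\le s\}$ and $q=\lfloor|A|/(2s)\rfloor\ge|A|/(4s)$. The $q$-fold sumset of $S$ lies in $\{\partial_A\le|A|/2\}$. The Cauchy--Davenport theorem gives $q(|S|-1)\le2|A|$, so $|S|-1\le8s$. The $r$-th smallest value of $\partial_A$ on nonzero $t$ is therefore at least $\min\{r/8,|A|/2\}$. For every $\kappa>0$, this implies
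\begin{equation}\label{eq:translate}
\sum_{t\ne0}e^{-\kappa\partial_A(t)}\le8/\kappa+pe^{-\kappa|A|/2}.
\end{equation}

\emph{Level sets of $\varphi$.} Write $\Psi=\Psi(\nu)$, and note that $\Psi\ge\log(1+n)\ge\ell$. Let $A_u=\{\varphi>u\}$. For $u\in[\ell/4,3\ell/4]$, this set is nonempty because $\max\varphi\ge\log(n/p)$, and it has size at most $4\Psi/\ell<p/2$.

Choose $u_0\in\{\ell/4,\ell/2\}$, and put $K=|A_{u_0}|$. For $t\ne0$, let $\bar\partial(t)\ge1$ be the average of $\partial_{A_u}(t)$ over $u\in[u_0,u_0+\ell/4]$. Then
\[
\sum_{z\in A_{u_0}}|\varphi(z)-\varphi(z+t)|\ge\int_{u_0}^{u_0+\ell/4}\partial_{A_u}(t)\,du=\frac\ell4\bar\partial(t).
\]
The function $\log\cosh x$ is convex and at least $c\min\{|x|,x^2\}$. By \eqref{eq:inc},
\begin{equation}\label{eq:level}
\Delta_\nu(t)\ge K\log\cosh\frac{\ell\bar\partial(t)}{8K}\ge c\min\{\ell,\ell^2/K\}\,\bar\partial(t).
\end{equation}

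If $|A_{\ell/2}|\le\ell^{3/2}$, take $u_0=\ell/2$. Then $\Delta_\nu(t)\ge c\sqrt\ell$ for all $t\ne0$, so the sum in the lemma is at most $pe^{-c\sqrt\ell}\le\ell^{-2}\le\Psi/\ell^3$ for large $n$.

Otherwise take $u_0=\ell/4$. Every level set in the average now has size at least $\ell^{3/2}$, and \eqref{eq:level} gives $\Delta_\nu(t)/8\ge\kappa\bar\partial(t)$ with $\kappa=c\ell^2/K$. Since $K\le p\le2\ell^3$, we have $\kappa\ell^{3/2}\ge c\sqrt\ell$. Jensen's inequality over $u$ and \eqref{eq:translate} yield
\[
\sum_{t\ne0}e^{-\Delta_\nu(t)/8}\le CK/\ell^2+pe^{-c\sqrt\ell}\le C\Psi/\ell^3,
\]
because $K\le4\Psi/\ell$.
\end{proof}

\end{document}
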